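\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{fullpage}
\usepackage[round]{natbib}

\newcommand{\HH}{{\cal H}}
\newcommand{\E}{{\bf E}}
\newcommand{\err}{{\rm err}}
\newcommand{\Poi}{{\rm Poisson}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\begin{document}

\title{Distributed Learning, Boosting and a Public Sampling Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the distributed boosting theorem of Balcan,
Blum, Fine and Mansour: $k$ players can learn any class of
VC-dimension $d$ to error $\epsilon$ in $O(\log 1/\epsilon)$ rounds,
each costing $O(d)$ examples and $O(k\log d)$ bits. The same argument
gives their tradeoff between rounds and communication. Our players
never compute or exchange their total weights. They filter fresh
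examples at a public rate, and when too many pass the filter they skip
the round and lower the rate. One potential function then bounds the
true error directly, with no rounding analysis, no union bound over
rounds, and no generalization bound for majority votes. The only
learning-theoretic input is the classical sample bound for consistent
hypotheses.
\end{abstract}

\section{Introduction}

Imagine that several hospitals want to run boosting on their combined
records without pooling them. Every round calls for a small sample from
a reweighted version of the data. Each hospital can weight its own
records, but it does not know what share of the total weight it holds.
How many records should it send?

The usual answer is to find out the shares. The players report their
total weights, and a center divides the sample among them accordingly.
This is how \citet{BBFM12} prove their main general result (Theorem~10
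of their paper), that every VC class can be learned with communication
logarithmic in $1/\epsilon$. A complete proof along these lines has
five parts:
\begin{enumerate}
\item the analysis of the training error of AdaBoost;
\item a two-stage procedure for sampling from the weighted union of the
datasets;
\item an encoding of the weight totals in few bits, and a bound on the
resulting distortion of the sample;
\item control of the rounds in which the weak learner fails, for which
a plain union bound adds a $\log\log(1/\epsilon)$ term to the sample
size;
\item a generalization bound for majority votes, to pass from training
error to true error.
\end{enumerate}
The original proof cites the first part, describes the second and
third, and leaves the last two implicit. In this paper we show that the
players do not need to know the shares, and that the proof is simpler
when they do not try to learn them.

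\subsection{Our Contributions}

We prove both halves of that theorem in its original model
(Theorem~\ref{thm:main} below). Our bounds on rounds and communication
hold in every execution, and no shared randomness is used.

Each player draws a Poisson number of fresh examples and keeps each with
probability proportional to its weight divided by a public number $Y$.
Taken together, the kept examples are an exact sample from the
reweighted mixture. Only the size of this sample is uncontrolled: its
mean is proportional to $Z/Y$, where $Z$ is the total weight, which
nobody knows. A sample that is too small may give a bad hypothesis, which
increases $Z$. A sample that is too large is not sent, and we increase
$Y$. The point of the proof is that in expectation the first accident
adds at most $Y$ to $Z$, and the second adds at most $Z$ to $Y$. So the
usual multiplicative-weights calculation works with $Z+Y$ in place of
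$Z$.

This one calculation, which we give in full, replaces part 1 of the list
above, and the splitting property of the Poisson distribution replaces
part 2. Parts 3, 4 and 5 disappear, because no weight is transmitted, no
individual round has to succeed, and $Z$ is defined on the true
distribution. The price is in local sampling, which the theorem does not
restrict: our players draw polynomially many examples, but more than
AdaBoost needs. Appendix~\ref{app:table} compares the protocols.

\subsection{Related Work}

The closest work is the proof of \citet{BBFM12}. \citet{BHR21} supply
its generalization step, using the VC-dimension of majority votes.
\citet{KLMY19} adapt the protocol to two parties without a center, and
prove a lower bound on the tradeoff between rounds and communication.

\citet{DPSV12} independently gave multiplicative-weights protocols for
linear separators. Their randomized protocol collects the weight totals
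and takes a union bound, sending $O(d\log\log 1/\epsilon)$ examples per
round. Their deterministic protocol has a very short analysis and needs
no totals, but every player sends a net of its own, for $O(kd)$ examples
per round. The protocol of \citet{FMM22} also sends $O(kd)$ examples per
round. These three analyses concern training error, and none gives the
bounds of the theorem.

Most of our ingredients are borrowed. Multiplying the weight of mistakes
and tracking the total is the method of \citet{LW94}, \citet{Clarkson95}
and \citet{FS97}. Boosting by filtering fresh examples goes back to
\citet{Schapire90} and \citet{Freund95}. \citet{BG11} bound the expected
total weight in Clarkson's algorithm without testing each round for
success. Taking larger steps to save rounds is already in
\citet{BBFM12}, and \citet{AKZ19} use a large multiplier for this
purpose in linear programming. Lowering a common sampling rate when too
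many items arrive is a standard device for distributed streams
\citep{CMYZ10}. What we believe to be new is the use of such a rate in
place of normalization in distributed boosting, and its analysis through
the potential $Z+Y$.

\section{Model and Objectives}

We use the realizable model of \citet{BBFM12}. A class $\HH$ of binary
functions with VC-dimension $d\ge1$ is known to all.\footnote{We make the
usual measurability assumptions on $\HH$, and read $\log d$ as $1$ when
$d=1$.} Player $i\in\{1,\ldots,k\}$ can draw independent examples from a
distribution $D_i$, labeled by an unknown $f\in\HH$. Write
$\err_P(h)=\Pr_{x\sim P}[h(x)\ne f(x)]$ and $D=\frac1k\sum_i D_i$. Given
$\epsilon,\delta\in(0,1/2]$, the players and a center must agree on a
hypothesis $h$, not necessarily in $\HH$, such that
$\err_D(h)\le\epsilon$ with probability at least $1-\delta$. The original
theorem suppresses the dependence on $\delta$; we will display it.

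\subsection*{Communication Complexity}

We count labeled examples and additional bits separately. As in the
original protocol, a round has at most four one-way message steps between
the players and the center, and the center announces at most one member
of $\HH$ in it. Also as there, this announcement is not charged: messages
are broadcast, so each player can compute the center's hypothesis from
the examples sent. For the same reason our protocol can be run without a
center.

\section{Two Standard Facts}

Fix a rule that assigns to each finite multiset of labeled examples a
member of $\HH$ consistent with it, whenever there is one. We call this
member \emph{the consistent hypothesis} for the multiset. Our first fact
is Theorem~2.1 of \citet{BEHW89}, with accuracy and confidence both set
to $\eta$.

\begin{fact}
\label{fact:pac}
Let $0<\eta<1$, let $f\in\HH$ and let $P$ be any distribution. For any
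fixed sample size of at least $\frac{8d}{\eta}\log_2\frac{13}{\eta}$, the
consistent hypothesis $g$ for an i.i.d.\ sample from $P$ has
$\err_P(g)\le\eta$ with probability at least $1-\eta$. In particular,
$\E[\err_P(g)]\le2\eta$.
\end{fact}

The second fact is Poisson splitting.

\begin{fact}
\label{fact:split}
Sort a $\Poi(n)$ number of i.i.d.\ items into finitely many types, where
type $j$ has probability $q_j$. Then the resulting groups are independent,
and group $j$ consists of a $\Poi(nq_j)$ number of i.i.d.\ items, each
distributed as an item conditioned on having type $j$.
\end{fact}

\begin{proof}
Group sizes $(n_j)$ with sum $\ell$ have probability
$e^{-n}\frac{n^\ell}{\ell!}\cdot\ell!\prod_j\frac{q_j^{n_j}}{n_j!}
=\prod_j e^{-nq_j}\frac{(nq_j)^{n_j}}{n_j!}$. Given their types, the items
are independent and have the conditional distributions.
\end{proof}

\section{Boosting without Normalization}

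The protocol has two parameters: the number of rounds $T$, and a
multiplier $\lambda$. A mistake on an example multiplies its weight by
$\lambda$, and a skipped round multiplies the public number $Y$ by
$\lambda$. We first analyze the protocol for arbitrary parameters, and
then choose them.

\begin{lemma}
\label{lem:main}
For integers $\lambda\ge2$ and $T\ge1$, let
$s=\lceil16d\lambda\log_2(26\lambda)\rceil$ and $m=\lambda^2s$. There is
a $T$-round protocol that sends at most $m$ examples and $O(k\log m)$
bits in each round, and whose output $h$ satisfies
\[
\E[\err_D(h)]\le 2\cdot3^T\lambda^{-T/3}.
\]
\end{lemma}

\begin{proof}
At any time, let $a(x)$ be the number of hypotheses announced so far that
misclassify $x$, and let $b$ be the number of rounds skipped so far. Put
\[
w(x)=\lambda^{a(x)},\qquad Y=\lambda^b,\qquad Z=\E_{x\sim D}[w(x)].
\]
Every player knows $Y$ and can evaluate $w$ on a labeled example. The
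quantity $Z$ is used only in the analysis. Let $n=\lambda^{T+1}s$, and
repeat the following $T$ times.
\begin{description}
\item[1. Filtering.] Each player $i$ draws a $\Poi(n/k)$ number of fresh
examples from $D_i$, and keeps each example $x$ independently with
probability $w(x)/(\lambda^TY)\le1$.
\item[2. Counting.] Each player reports how many examples it kept, capped
at $m+1$. If the total number $N$ of kept examples exceeds $m$, which the
capped counts reveal, the center declares the round skipped.
\item[3. Learning.] Otherwise the center asks for the kept examples and
announces their consistent hypothesis.
\end{description}
The output $h$ is the majority vote of the announced hypotheses, with
ties (including an empty vote) going to a fixed label. The communication
bounds hold by construction.

\medskip\noindent
{\em The sample.} Condition on everything that happened before a given
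round. If we drew $\Poi(n)$ examples, each from a uniformly random player,
and sorted them by player, then by Fact~\ref{fact:split} we would get
exactly the draws of Step~1. So the pooled draws form a $\Poi(n)$ number of
i.i.d.\ examples from $D$. Now sort these into kept and discarded. By
Fact~\ref{fact:split} again, $N$ is Poisson with mean
\[
\mu=\frac{nZ}{\lambda^TY}=\frac{\lambda sZ}{Y},
\]
and given $N$ the kept examples are i.i.d.\ from the distribution $P$ with
density $w/Z$ relative to $D$. Moreover,
\begin{equation}
\label{eq:tails}
\Pr[N<s]\le\frac{s}{\mu}=\frac{Y}{\lambda Z}
\qquad\mbox{and}\qquad
\Pr[N>m]\le\frac{\mu}{m}=\frac{Z}{\lambda Y}.
\end{equation}
The second bound is Markov's inequality. For the first, sum
$\mu\Pr[N=j]=(j+1)\Pr[N=j+1]\le s\Pr[N=j+1]$ over $0\le j<s$.

\medskip\noindent
{\em The potential.} Let $g$ be the consistent hypothesis for the kept
examples, whether or not they are sent. Given any value $N\ge s$, its
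expected error under $P$ is at most $1/\lambda$, by Fact~\ref{fact:pac}
with $\eta=1/(2\lambda)$. Announcing $g$ increases $Z$ by
$(\lambda-1)Z\,\err_P(g)$, and skipping increases $Y$ by $(\lambda-1)Y$.
Hence, by \eqref{eq:tails}, the changes during the round satisfy
\begin{align*}
\E[\Delta Z]&\le\lambda Z\left(\tfrac1\lambda+\Pr[N<s]\right)\le Z+Y,\\
\E[\Delta Y]&\le\lambda Y\Pr[N>m]\le Z.
\end{align*}
Thus $Z+Y$ at most triples in expectation in each round. It starts at $2$,
so at the end $\E[Z+Y]\le2\cdot3^T$.

\medskip\noindent
{\em The vote.} If $h$ misclassifies $x$, then so do at least half of the
$T-b$ announced hypotheses; that is, $2a(x)+b\ge T$. One of $a(x)$ and $b$
is then at least $T/3$, so $w(x)+Y\ge\lambda^{T/3}$. Averaging over
$x\sim D$ gives $\lambda^{T/3}\err_D(h)\le Z+Y$, and taking expectations
completes the proof.
\end{proof}

A constant multiplier now gives logarithmic communication, and a larger
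multiplier gives fewer rounds.

\begin{theorem}
\label{thm:main}
For every class $\HH$ of VC-dimension $d$, the $k$ players can reach error
at most $\epsilon$, with probability at least $1-\delta$, within either of
the following budgets:
\begin{enumerate}
\item[(a)] $O(\log\frac1\epsilon+\log\frac1\delta)$ rounds, each costing
$O(d)$ examples and $O(k\log d)$ bits;
\item[(b)] for any $c\ge1$, $O(c+\log\frac1\delta)$ rounds, each costing
$O(d/\epsilon^{1/c})$ examples and $O(k\log\frac d\epsilon)$ bits.
\end{enumerate}
The implied constants are absolute.
\end{theorem}

\begin{proof}
By Markov's inequality it suffices to have
$\E[\err_D(h)]\le\epsilon\delta$.

For (a), take $\lambda=6^3$ and
$T=\lceil\log_2\frac{2}{\epsilon\delta}\rceil$ in Lemma~\ref{lem:main}.
The expected error is at most $2^{1-T}\le\epsilon\delta$, and $m=O(d)$.

For (b), take $\lambda=\lceil6^3\epsilon^{-1/(4c)}\rceil$ and
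$T=\lceil12c+\log_2\frac2\delta\rceil$. The expected error is at most
$2^{1-T}\epsilon^{T/(12c)}\le\delta\epsilon$, and
$m=O(d\lambda^4)=O(d/\epsilon^{1/c})$.
\end{proof}

For fixed $\delta$ this is Theorem~10 of \citet{BBFM12}, whose second half
allows a further factor of $\log\frac1\epsilon$ in the number of examples.

\medskip\noindent
{\em Remark (unequal players):} If $D=\sum_i\pi_iD_i$ for given weights
$\pi_i$, let player $i$ draw $\Poi(\pi_in)$ examples. The proof is the
same, with the random player chosen according to $\pi$.

\medskip\noindent
{\em Remark (time and samples):} Each round makes at most one call to a
consistent learner, on at most $m$ examples. In part (a) the players draw
$n=O(d/(\epsilon\delta)^8)$ examples per round in expectation. The
protocol therefore runs in expected polynomial time whenever consistent
hypotheses can be found and evaluated efficiently, as for linear
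separators. We have not optimized the exponent or the constants. For fixed
$\delta$, the original protocol can be run with $\tilde O(d/\epsilon)$
local examples \citep{BHR21}.

\appendix

\section{Table of protocols}
\label{app:table}

The table shows the versions with logarithmically many rounds, for fixed
$\delta$. The last column says which error the multiplicative-weights
argument bounds. Where that is training error, a separate generalization
bound is needed.

\begin{center}
\small
\begin{tabular}{|l|l|l|l|}\hline
{\bf Protocol} & {\bf Examples per round} & {\bf Weight totals sent?}
& {\bf Error}\\\hline
\citet{BBFM12} & $O(d)$ & yes, rounded & training\\\hline
\citet{DPSV12}, randomized$^*$ & $O(d\log\log 1/\epsilon)$ & yes
& training\\\hline
\citet{DPSV12}, deterministic$^*$ & $O(kd)$ & no & training\\\hline
\citet{FMM22} & $O(kd)$ & yes & training\\\hline
Theorem~\ref{thm:main}(a) & $O(d)$ & no & true\\\hline
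\end{tabular}
\end{center}

\noindent
$*$: stated for linear separators in $R^d$.

\end{document}
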